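# The Statistical Cost of Full Gradients under Quasar-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods keep their convex rates under quasar-convexity, and accelerated methods for this class are often run on the finite sum formed by a fixed sample. We ask what they guarantee for the population risk. We prove that, in high dimension, the best excess risk attainable from values and gradients of an empirical risk on $n$ samples is $\Theta(LR^2\min\{1,(\gamma\log n)^{-2}\})$, however large the query budget. The lower bound holds even if every loss is $L$-smooth and $\gamma$-quasar-convex about a common minimizer, in which case one pass of SGD attains $O(LR^2/(\gamma^2n))$. It extends to variance-reduced methods run for polynomially many iterations. Optimally stopped gradient descent has the slower rate $1/(\gamma\log n)$, so acceleration improves the statistical rate.

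## 1 Introduction

Reusing one sample for many gradient steps is the usual way to train a model. For smooth convex losses this is harmless. Gradient descent (GD) on the empirical risk is stable, and its excess risk decays polynomially in the sample size in every dimension (Hardt et al., 2016; Schliserman & Koren, 2022; Nikolakakis et al., 2023).

Much of convex optimization survives under quasar-convexity, which Hardt et al. (2018) introduced to study the learning of linear dynamical systems. They draw fresh data at each step and bound the population risk $F(x)=\mathbb E_\xi f(x;\xi)$. Fu, Xu and Wilson (2023) instead draw $\xi_1,\dots,\xi_n$ once and minimize

$$F_n(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i=f(\cdot\,;\xi_i).\tag{1}$$

They compare GD and the accelerated full-gradient method QAGD of Hinder et al. (2020) with their own stochastic methods, QASGD and the variance-reduced QASVRG. Their reason for avoiding full gradients is computation.

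In this paper we ask whether full gradients also cost samples. They cost exponentially many. We make three contributions.

- *Full-batch methods*: We determine the optimal dimension-free excess risk of algorithms that query $F_n$ and $\nabla F_n$. Accuracy $\epsilon$ takes $\exp(\Theta(\gamma^{-1}\sqrt{LR^2/\epsilon}))$ samples. An early-stopped accelerated method is optimal.
- *Variance reduction*: SVRG-type methods, including QASVRG, obey the same lower bound when run for polynomially many iterations.
- *Gradient descent*: GD needs $\exp(\Theta(LR^2/(\gamma\epsilon)))$ samples, even with the best stopping time.

Section 2 reviews earlier work and states our assumptions. Section 3 gives the algorithms and results, and Section 4 lists open questions. Complete proofs are in the appendices.

**Notation.** We write $\mathcal E(x)=F(x)-F(x^*)$, $[N]=\{1,\dots,N\}$ and $(u)_+=\max\{u,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm. Throughout, $n\ge2$ and all methods start at the origin. The letters $c,C$ denote positive absolute constants that may change between occurrences.

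## 2 Background

**Definition 2.1 (Quasar-convexity).** Let $\gamma\in(0,1]$. A differentiable function $f$ is $\gamma$-quasar-convex about a minimizer $x^*$ if $\langle\nabla f(x),x-x^*\rangle\ge\gamma(f(x)-f(x^*))$ for all $x$.

### 2.1 Examples

For linear dynamical systems, Hardt et al. (2018) establish quasar-convexity of an idealized population risk on a region of parameters. For a realizable generalized linear model whose link has slope between two positive constants, each squared loss is quasar-convex about the true parameter. Our two assumptions below abstract these situations. Our lower bounds are worst-case statements, and we do not claim that these particular models are hard.

| Method | Losses | Excess risk |
|---|---|---|
| GD (Schliserman & Koren, 2022; Nikolakakis et al., 2023) | convex | $\widetilde O(LR^2/n)$ |
| One-pass SGD (Gower et al., 2021) | quasar-convex | $O(LR^2/(\gamma^2n))$ |
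| GD, best stopping time (ours) | quasar-convex | $\Theta(LR^2/(\gamma\log n))$ |
| Best full-batch method (ours) | quasar-convex | $\Theta(LR^2/(\gamma\log n)^2)$ |
| QASVRG, $J$ iterations (ours) | quasar-convex | $\Omega(LR^2/(\gamma\log(nJ))^2)$ |

*Table 1. Dimension-free rates for smooth losses with a common minimizer, when $\gamma\log n\ge1$.*

### 2.2 Prior Optimization Results

With exact gradients, GD needs $O(LR^2/(\gamma\epsilon))$ iterations (Guminov & Gasnikov, 2017). Hinder et al. (2020) show that the deterministic oracle complexity is $\gamma^{-1}\sqrt{LR^2/\epsilon}$ up to a logarithm. Wang & Wibisono (2023) remove their line search using the continuized method of Even et al. (2021). For SGD with fresh samples, see Gower et al. (2021) and Jin (2020). Kuruzov et al. (2026) analyze continuized acceleration with an inexact oracle whose conditional bias and variance are controlled. A reused sample provides no such control.

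### 2.3 Prior Generalization Results

The closest work is that of Amir et al. (2021). For nonsmooth convex losses, they show that a full-batch method needs either $\Omega(\epsilon^{-4})$ iterations or a dimension-dependent sample size. In their setting, more iterations restore the optimal sample complexity. Schliserman et al. (2025) and Livni (2024) give dimension-dependent lower bounds for GD, also with nonsmooth convex losses. Sekhari et al. (2021) show that regularized empirical risk minimization can fail when only the population risk is convex. Attia & Koren (2021) show that acceleration can be exponentially unstable on smooth convex losses.

Our losses are smooth, our main bound covers every full-batch algorithm, and more iterations do not help.

### 2.4 Motivation

We prove the upper bounds under a weak assumption and the lower bounds under a strong one.

> **Assumption 2.2 (Quasar-convex risk).** Every loss is $L$-smooth. The risk $F$ is $\gamma$-quasar-convex about $x^*$, with $\|x^*\|\le R$ and $\mathbb E\|\nabla f(x^*;\xi)\|^2\le\sigma^2$.

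> **Assumption 2.3 (Quasar-convex losses with interpolation).** There is $x^*$ with $\|x^*\|\le R$ such that every loss is $L$-smooth, nonnegative, zero at $x^*$, and $\gamma$-quasar-convex about $x^*$.

**Remark 2.4.** Assumption 2.3 implies Assumption 2.2 with $\sigma=0$. It also gives, for every sample, the smoothness, interpolation and quasar-convexity that Fu et al. (2023) require of (1). In particular, QAGD drives the training error to zero. Our lower bounds therefore reflect a failure to generalize.

## 3 Algorithms

We consider three ways of using the sample.

- **Full batch.** A possibly randomized algorithm knows $n,d,L,R,\gamma$, where $d$ is the dimension. It queries $F_n$ and $\nabla F_n$ at up to $Q$ adaptively chosen points and outputs any point of $\mathbb R^d$.
- **Variance reduction.** After $J$ iterations the output lies in $V_J$, where $V_0=\{0\}$ and
$$V_{j+1}=V_j+\operatorname{span}\{\nabla F_n(x),\ \nabla f_i(x)-\nabla f_i(x'):\ x,x'\in V_j,\ i\in[n]\}.$$
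The coefficients are arbitrary, so momentum, restarts and line searches are allowed. This covers Euclidean SVRG, SARAH, Katyusha and QASVRG with any batch sizes, where $J$ counts all inner iterations.
- **Gradient descent.** $x_{j+1}=x_j-\eta_j\nabla F_n(x_j)$, with $\eta_j\in[0,1/L]$.

### 3.1 Early-stopped Acceleration

Algorithm 1 is the method of Wang & Wibisono (2023), run on $F_n$ and stopped after logarithmic time. Its coefficients do not depend on the data, which lets us compare it with the same run on $F$.

> **Algorithm 1**
> 1. Put $\bar\tau=(\log n)/38$ and $\tau_0=0$. Draw the arrival times $\tau_1<\dots<\tau_K$ of a unit-rate Poisson process on $(0,\bar\tau]$.
> 2. If $K>\lceil\log_2n\rceil$, return $0$. Otherwise set $x=z=0$.
> 3. For $j=1,\dots,K$:
>    - $x\gets z+(\tau_{j-1}/\tau_j)^{2/\gamma}(x-z)$ and $g_j\gets\nabla F_n(x)$;
>    - $z\gets z-\gamma\tau_jg_j/(2L)$ and $x\gets x-g_j/L$.
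> 4. Return $\hat x=z+(\tau_K/\bar\tau)^{2/\gamma}(x-z)$.

### 3.2 Convergence Analysis

**Theorem 3.1 (Early-stopped acceleration).** Under Assumption 2.2, Algorithm 1 satisfies
$$\mathbb E\,\mathcal E(\hat x)\le\frac{CLR^2}{\gamma^2\log^2n}+\frac{C\sigma^2}{L\sqrt n}.$$

**Theorem 3.2 (Full batch).** Fix $L,R,\gamma,n$ and $Q\ge1$. For every full-batch method with budget $Q$, there is a problem satisfying Assumption 2.3, in dimension $O(n^3\log^4n\,\log(nQ))$, such that with probability at least $1/4$ the output obeys
$$\mathcal E(\hat x)\ge cLR^2\min\{1,(\gamma\log n)^{-2}\}.$$

The dimension stays polynomial in $n$ even when $Q$ is exponential in $n$. Since $\mathcal E(0)\le LR^2/2$, the two theorems match.

**Corollary 3.3.** Let $Q\ge\lceil\log_2n\rceil$. Under Assumption 2.3, the minimax expected excess risk of full-batch methods, over all dimensions, is $\Theta(LR^2\min\{1,(\gamma\log n)^{-2}\})$. For $\epsilon\le cLR^2$, their sample complexity is $\exp(\Theta(\gamma^{-1}\sqrt{LR^2/\epsilon}))$.

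The exponent is the oracle complexity of Hinder et al. (2020). In this sense, $n$ samples are worth $\Theta(\log n)$ exact gradients to a full-batch method.

**Theorem 3.4 (Variance reduction).** Fix $L,R,\gamma,n$ and $J\ge1$. There is a problem satisfying Assumption 2.3, in dimension $\widetilde O(n^2+J)$, such that with probability at least $1/2$,
$$\inf_{x\in V_J}\mathcal E(x)\ge cLR^2\min\{1,(\gamma\log(nJ))^{-2}\}.$$

**Theorem 3.5 (Gradient descent).**

(i) Under Assumption 2.2, $K=\lfloor\frac14\log_2n\rfloor$ steps of size $1/L$ give
$$\mathbb E\,\mathcal E(x_K)\le\frac{CLR^2}{\gamma\log n}+\frac{C\sigma^2}{L\sqrt n}.$$

(ii) For all $L,R,\gamma,n$, there is a problem satisfying Assumption 2.3, in dimension $O(n^2)$, such that with probability at least $1/2$, every choice of stepsizes in $[0,1/L]$ gives
$$\inf_{j\ge0}\mathcal E(x_j)\ge cLR^2\min\{1,(\gamma\log n)^{-1}\}.$$

**Proof Sketch.** Smoothness lets the empirical and population runs separate by only a constant factor per step, which gives the upper bounds. The lower bounds force this separation on every algorithm. The sample leaves a trace of size about $1/n$ in the first gradient. To reduce the loss, a method must traverse a chain in which each link reads the trace and doubles it in the next descent direction. After $\log n$ links the iterate encodes the whole sample at constant scale, and losses outside the sample penalize it. Stopping early leaves the chain unfinished, and continuing incurs the penalty.

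Several ingredients come from earlier work. The chain is adapted from Carmon et al. (2020). The penalty on a nearly orthogonal code follows Feldman (2016). Encoding the sample in the iterate appears in Schliserman et al. (2025) and Livni (2024). Random rotations are used as in Woodworth & Srebro (2016) and Amir et al. (2021), and the upper bounds use a growth recursion like that of Hardt et al. (2016). The new part is a smooth amplifier that no full-batch query can bypass and that keeps every loss quasar-convex.

## 4 Discussion

Under quasar-convexity, access to individual gradients saves an exponential number of samples over full-batch access. Three questions remain.

First, our dimension is not shown to be optimal. Under Assumption 2.3, uniform convergence on the ball gives excess risk $\widetilde O(LR^2\sqrt{d/n})$, so the threshold lies between roughly $n$ and $n^3$.

Second, Theorem 3.4 assumes that iterates stay in a span. None of our lower bounds covers methods that step along single component gradients, such as QASGD.

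Finally, we do not treat $\mu$-strongly quasar-convex risks. We conjecture that the optimal full-batch rate is then $n^{-\Theta(\gamma\sqrt{\mu/L})}$.

## A Helpful Lemmas

For numbers $p<q$, fix a nondecreasing $C^\infty$ function $s_{p,q}$ equal to $0$ on $(-\infty,p]$ and $1$ on $[q,\infty)$. Put $a=s_{1,2}$, and define $b,\psi$ by
$$b(0)=\tfrac12,\quad b'(u)=\tfrac15\min\{1,(3-|u|)_+\},\qquad\psi(0)=0,\quad\psi'(u)=-\min\{1,(-1-u)_+\}.$$
Then $0\le b\le1$, $b(2)=0.9$, and $1-b\le b'$ on $[2,\infty)$. For $\lambda\in\mathbb R^{T+1}$ let
$$\Phi_T(\lambda)=\sum_{t=0}^T\big[1-a(\lambda_{t-1})b(\lambda_t)+\psi(\lambda_t)\big],\qquad a(\lambda_{-1}):=1.$$
Set $\iota(\lambda)=1$ if $\min_t\lambda_t\le2$, and $\iota(\lambda)=0$ otherwise.

**Lemma A.1 (Chain).** Let $g=-\nabla\Phi_T(\lambda)$.

(i) All $g_t\ge0$. If $\iota(\lambda)=1$, then $\max_tg_t\ge1/5$ and $\Phi_T(\lambda)\ge1/10$.

(ii) If $A\ge20\gamma(T+1)$ and $\|\theta\|_\infty\le A/2-3$, then
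$$\langle\nabla\Phi_T(\lambda),\lambda+\theta-A\mathbf 1\rangle\ge\gamma\Phi_T(\lambda)+\tfrac A{20}\iota(\lambda).$$

*Proof.* We have
$$g_t=a(\lambda_{t-1})b'(\lambda_t)+a'(\lambda_t)b(\lambda_{t+1})-\psi'(\lambda_t)\ge0,\tag{2}$$
where the middle term is absent for $t=T$. At the first $t$ with $\lambda_t\le2$ we have $a(\lambda_{t-1})=1$. Hence $g_t\ge1/5$ and the $t$-th summand is at least $1/10$. This proves (i).

Next, $g_t=0$ if $\lambda_t\ge3$, and convexity of $\psi$ gives $\psi(\lambda_t)\le g_t(-\lambda_t)_+$. The left side of (ii) is therefore
$$\sum_tg_t(A-\theta_t-\lambda_t)\ge\tfrac A2\|g\|_1+\sum_t\psi(\lambda_t).$$
Moreover, $\sum_t[1-a(\lambda_{t-1})b(\lambda_t)]\le5(T+1)\|g\|_1$. This follows from (i) if $\iota=1$, and from $1-b\le b'$ if $\iota=0$. So one half of $\frac A2\|g\|_1$ is at least $\gamma$ times this sum, and the other half is at least $A\iota/20$. ∎

Put $N=n^2$ and $k=\lceil33n\log n\rceil$. From now on $S,S'$ range over the $n$-element subsets of $[N]$.

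**Lemma A.2 (Code).** There are unit vectors $u_S\in\mathbb R^k$ with $|\langle u_S,u_{S'}\rangle|\le1/2$ for $S\ne S'$.

*Proof.* Draw them independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality and a union bound, the failure probability is at most $n^{4n}e^{-k/8}<1$. ∎

Let $\chi(u)=s_{1/8,1/4}(|u|)$, applied to vectors coordinatewise. For $q\in\mathbb R^N$ and $p,h\in\mathbb R^k$ define
$$\Gamma(q)=\sum_S\Big[1-s_{1/8,1/4}\big(\|\chi(q)-\mathbf 1_S\|^2\big)\Big]u_S,$$
$$M(p,h)=\sum_Ss_{0.8,0.9}\!\left(\frac{\langle u_S,p\rangle^2+\langle u_S,h\rangle^2}{\|p\|^2+\|h\|^2+\omega^2}\right)\langle u_S,h\rangle,\qquad\omega=\tfrac1{20}.$$

**Lemma A.3 (Decoders).** The first and second derivatives of $\Gamma$ and $M$ have operator norm at most $C$. Moreover,
$$\|\Gamma\|\le1,\qquad\|D\Gamma(q)[q]\|\le Cn,\qquad|M|\le\|h\|,\qquad|\langle\nabla M,(p,h)\rangle-M|\le C.$$

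*Proof.* As functions of $\chi(q)$, the summands of $\Gamma$ are supported on disjoint balls of radius $1/2$ and have bounded derivatives. The coordinatewise map $\chi$ has bounded first and second derivatives, because the entrywise product satisfies $\|e\odot e'\|\le\|e\|\|e'\|$. Also $\|\chi'(q)\odot q\|\le C\sqrt N=Cn$. This proves the claims about $\Gamma$.

The matrix $u_Su_S^\top+u_{S'}u_{S'}^\top$ has norm at most $3/2$. So any two of the ratios in $M$ sum to at most $3/2$, and the summands have disjoint supports. As a function of $(p,h,\omega)$, each summand is positively homogeneous of degree one, with first and second derivatives bounded by $C$ on the unit sphere. Its gradient is therefore bounded by $C$ and its Hessian by $C/\omega$. Euler's identity shows that $\langle\nabla M,(p,h)\rangle-M$ equals $-\omega$ times the derivative in $\omega$, which is bounded. ∎

## B The Hard Losses

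Fix an integer $J\ge0$ and a small absolute constant $c_\star\le1$, chosen below. Set
$$A'=20(J+1),\qquad\nu=\frac1{A'\sqrt{J+1}},\qquad\varepsilon=c_\star\nu^2,$$
$$T=2\lceil\log_2(n/\varepsilon)\rceil,\qquad\delta_t=\min\{1,2^t\varepsilon/n\}.$$
Thus $T\le C\log(n(J+1))$, and $\delta_t=1$ for $t\ge T/2$.

The variable is $x=(y,h_0,\dots,h_T,z)\in\mathbb R^{d_0}$. Here $y=(y_0,\dots,y_T)$, $z=(z_0,\dots,z_J)$, $h_0\in\mathbb R^N$, and $h_t\in\mathbb R^k$ for $t\ge1$. With $\tilde h_t=h_t/\delta_t$, define
$$m_0=\delta_0^2\sum_{j=1}^N\tilde h_{0,j}\chi(\tilde h_{0,j}),\qquad m_1=\delta_1^2M(\Gamma(\tilde h_0),\tilde h_1),\qquad m_t=\delta_t^2M(\tilde h_{t-1},\tilde h_t)\quad(t\ge2),$$
and $\Lambda_t=y_t+m_t$. Fix a compactly supported $C^\infty$ function $\pi$ equal to the identity on $[-1,1]$. For $v\in[N]$ put
$$G_v=\varepsilon\,\pi(h_{0,v}-m_0/\varepsilon),\qquad\kappa=1-a(|\Lambda_0|)\,a(z_J/\nu),\qquad H(z)=\nu^2\Phi_J(z/\nu).$$
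The loss is $\varphi_v=\Psi_v+P_v$, where
$$\Psi_v=\Phi_T(\Lambda)+H(z)-\tfrac15\kappa G_v,\qquad P_v=\sum_{t=T/2}^{T-1}\ \sum_{S'\not\ni v}\big(\langle u_{S'},h_t\rangle-0.9\|h_t\|-0.01\big)_+^2.$$
The term $G_v$ writes the trace of sample $v$, the maps $m_t$ amplify it, and $P_v$ is the penalty. The second chain $H$ keeps $\kappa=1$ for $J$ iterations and matters only in Theorem 3.4.

The sample $v$ is uniform on $[N]$. With probability at least $1/2$, the $n$ draws are distinct and form a set $S$.

**Lemma B.1.** Let $\theta_t=\langle\nabla m_t,x\rangle-m_t$. For an absolute constant $C_1$ independent of $c_\star$, each of $\|\nabla m_t\|$, $\|\nabla^2m_t\|$ and $|\theta_t|$ is at most $C_1$. Moreover, $\|\nabla m_0\|\le C_1\varepsilon$ and $|\theta_0|\le C_1\varepsilon^2$.

*Proof.* For $t=0$, the Hessian is diagonal and bounded. The gradient has norm at most $C\delta_0\sqrt N=C\varepsilon$. Also $\theta_0=\delta_0^2\sum_j\tilde h_{0,j}^2\chi'(\tilde h_{0,j})$, so $|\theta_0|\le C\delta_0^2N=C\varepsilon^2$.

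For $t\ge1$, apply Lemma A.3 and the chain rule, using $\delta_t\le\min\{1,2\delta_{t-1}\}$. When $t=1$, the quantity $\theta_1$ has the additional term $\delta_1^2\langle\nabla_pM,\,D\Gamma(\tilde h_0)[\tilde h_0]-\Gamma(\tilde h_0)\rangle$. Its size is at most $C\delta_1^2n\le C$. ∎

Let $A=\max\{2C_1+6,\,20\gamma(T+1)\}$. Let $x^*$ have $y=A\mathbf 1$, $z=\nu A'\mathbf 1$ and all $h_t=0$. Then
$$\rho^2:=\|x^*\|^2=A^2(T+1)+1\le CT\max\{1,\gamma T\}^2.\tag{3}$$

**Proposition B.2 (Regularity).** If $c_\star$ is small enough, then $\Psi_v$, $P_v$ and $\varphi_v$ are $C$-smooth, nonnegative, zero at $x^*$, and $\gamma$-quasar-convex about $x^*$.

*Proof.* Substitution shows that they vanish at $x^*$. For a function $f$, write $\partial f=\langle\nabla f(x),x-x^*\rangle$.

*The penalty.* For fixed $t$, the summands of $P_v$ have disjoint supports, since $\|u_S+u_{S'}\|\le\sqrt3<1.8$. Each has the form $(e)_+^2$. On its support, $\|\nabla e\|\le1.9$, $e\le0.1\|h_t\|$ and $\|\nabla^2e\|\le0.9/\|h_t\|$. Hence $P_v$ is $C$-smooth. Since $\partial e=e+0.01$, we have $\partial P_v\ge2P_v$.

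*Smoothness of $\Psi_v$.* By Lemma B.1, each summand of $\Phi_T(\Lambda)$ is $C$-smooth. Each block $(y_t,h_t)$ occurs in at most three summands, so their sum is $C$-smooth. Likewise $H$ is $C$-smooth. Lemma B.1 also gives
$$|G_v|+\|\nabla G_v\|\le C\varepsilon,\qquad\|\nabla^2G_v\|\le C,\qquad\|\nabla\kappa\|\le C/\nu,\qquad\|\nabla^2\kappa\|\le C/\nu^2.$$
As $\varepsilon\le\nu^2$, the product $\kappa G_v$ is $C$-smooth.

*Quasar-convexity of $\Psi_v$.* Since $m_t$ depends only on the blocks $h$, we have $\partial\Lambda_t=\Lambda_t+\theta_t-A$. Put $\iota_1=\iota(\Lambda)$ and $\iota_2=\iota(z/\nu)$. Lemma A.1(ii), applied to both chains, gives
$$\partial[\Phi_T(\Lambda)+H]\ge\gamma[\Phi_T(\Lambda)+H]+\tfrac1{20}(A\iota_1+\nu^2A'\iota_2).\tag{4}$$
With $q=h_{0,v}-m_0/\varepsilon$ we have $\partial G_v=\varepsilon\pi'(q)(q-\theta_0/\varepsilon)$. Thus $|\partial G_v|\le C\varepsilon$, because $\pi$ has compact support. Also $0\le\kappa\le\iota_1+\iota_2$ and $|\partial\kappa|\le C(A\iota_1+A'\iota_2)$. Consequently,
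$$|\kappa G_v|\le Cc_\star(\iota_1+\nu^2\iota_2),\qquad|\partial(\kappa G_v)|\le Cc_\star(A\iota_1+\nu^2A'\iota_2).$$
For small $c_\star$, the last term of (4) absorbs both quantities, so $\partial\Psi_v\ge\gamma\Psi_v$. By Lemma A.1(i), we can also ensure that
$$\Psi_v\ge\tfrac12[\Phi_T(\Lambda)+H]\ge0.\tag{5}$$
The claims for $\varphi_v$ follow by addition.∎

We now describe what a method sees. Fix $S$. Let $w_t$ be the vector with entry $1$ at $y_t$, with block $h_t$ equal to $\delta_0\mathbf 1_S$ if $t=0$ and to $\delta_tu_S$ if $t\ge1$, and with all other entries zero. These vectors are orthogonal, and $1\le\|w_t\|^2\le2$.

Let $W_S$ be the span of $w_0,\dots,w_T$ and the $z$-axes. Put $\ell_t(x)=\langle w_t,x\rangle$ and
$$\bar\Psi=\Phi_T(\ell)+H(z).$$
This function depends only on the projection of $x$ onto $W_S$. Define the open tube
$$\mathcal T_S=\{w+\zeta:\ w\in W_S,\ \zeta\perp W_S,\ \|\zeta\|_\infty<\alpha\},\qquad\alpha=\frac{\delta_0}{1000\sqrt k}.$$

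**Proposition B.3 (Empirical and population risks).** The following hold on $\mathcal T_S$.

(a) $P_v=0$ for $v\in S$, and $\frac1n\sum_{v\in S}\varphi_v=\bar\Psi$.

(b) If $v\in S$ and $z_J<\nu$, then $\varphi_v-\bar\Psi$ equals the linear function $\frac15(\ell_0-y_0-\varepsilon h_{0,v})$.

(c) Let $j$ count the indices $t\in[T/2,T)$ with $\ell_t\le1$. Then $\Psi_v\ge j/2$ for all $v$, and $P_v\ge10^{-3}(T/2-j)$ for $v\notin S$. In particular, $\frac1N\sum_v\varphi_v\ge T/4000$.

*Proof.* Put $\mu_t=\ell_t/\|w_t\|^2$. On the tube, each of
$$|y_t-\mu_t|,\qquad\|\tilde h_0-\mu_0\mathbf 1_S\|_\infty,\qquad\|\tilde h_t-\mu_tu_S\|\quad(t\ge1)$$
is below $10^{-3}$. Hence $\chi(\tilde h_0)$ vanishes outside $S$, and $\Gamma(\tilde h_0)$ is a multiple of $u_S$. We record three facts.

1. If $|\mu_t|<1/3$, then $|y_t|,|m_t|<0.34$. So $|\Lambda_t|<1$ and $|\ell_t|<1$.
2. If $|\mu_0|\ge1/3$, then $\chi(\tilde h_0)=\mathbf 1_S$. So $\Lambda_0=\ell_0$ and $\Gamma(\tilde h_0)=u_S$.
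3. If $t\ge1$ and $\max\{|\mu_{t-1}|,|\mu_t|\}\ge1/3$, then $\Lambda_t=\ell_t$. Indeed, the ratio indexed by $S$ in $m_t$ has numerator above $0.1$, and its denominator exceeds the numerator by less than $0.01$. This ratio is above $0.9$, so all other ratios are below $0.6$.

It follows that $a(\Lambda_t)=a(\ell_t)$ and $\psi(\Lambda_t)=\psi(\ell_t)$ for every $t$. For $t\ge1$, if $a(\ell_{t-1})\ne0$, then $\Lambda_t=\ell_t$. Thus only the term $-b(\lambda_0)$ of $\Phi_T$ can differ between $\Lambda$ and $\ell$. Since $b$ has slope $1/5$ on $[-1,1]$,
$$\Phi_T(\Lambda)=\Phi_T(\ell)+\tfrac15(\ell_0-\Lambda_0).\tag{6}$$

For $v\in S$, the argument of $\pi$ is
$$\delta_0\Big(\tilde h_{0,v}-\frac1n\sum_{i\in S}\tilde h_{0,i}\chi(\tilde h_{0,i})\Big).$$
The bracket has absolute value at most $0.002$ if $|\mu_0|\ge1/3$, and at most $0.7$ otherwise. Therefore
$$G_v=\varepsilon h_{0,v}-m_0,\qquad\frac1n\sum_{v\in S}G_v=\ell_0-\Lambda_0.\tag{7}$$
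If $\ell_0\ne\Lambda_0$, then $|\Lambda_0|<1$ and $\kappa=1$. So the average of $-\frac15\kappa G_v$ cancels the last term of (6) exactly.

For $S'\ne S$ and $t\ge T/2$,
$$\langle u_{S'},h_t\rangle-0.9\|h_t\|-0.01\le-0.4|\mu_t|+0.0019-0.01<0.$$
Hence $P_v=0$ for $v\in S$, which proves (a). If $z_J<\nu$, then $\kappa=1$, and (b) follows from (6) and (7).

For (c), take $t\in[T/2,T)$. If $\ell_t\le1$, then $a(\Lambda_t)=0$, so summand $t+1$ of $\Phi_T(\Lambda)$ is at least $1$. Now use (5). If $\ell_t>1$, then $\mu_t>1/2$. For $v\notin S$, the term $(t,S)$ of $P_v$ is then at least $(0.1\mu_t-0.0119)^2>10^{-3}$. At least half of all $v$ lie outside $S$, which gives the final bound. ∎

## C Proofs of Convergence Rates

Under Assumption 2.2, for fixed $x$ and arbitrary $x'$,
$$\big(\mathbb E\|\nabla F_n(x)-\nabla F(x)\|^2\big)^{1/2}\le\frac{\sigma+L\|x-x^*\|}{\sqrt n},\qquad\mathcal E(x')\le2\mathcal E(x)+L\|x-x'\|^2.\tag{8}$$
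The first inequality uses independence and smoothness of the losses. The second uses smoothness and $\|\nabla F\|^2\le2L\mathcal E$.

### C.1 Proof of Theorem 3.1

Ignore the early return in line 2 for now. Let $\bar x$ be the output when $\nabla F$ replaces $\nabla F_n$ and the arrival times are the same. Theorem 1 of Wang & Wibisono (2023) states that this process, for $L$-smooth $\gamma$-quasar-convex $F$, satisfies
$$\mathbb E\,\mathcal E(\bar x)\le\frac{2LR^2}{\gamma^2\bar\tau^2}.\tag{9}$$

Consider two runs with the same arrival times whose vectors satisfy $\|g_j-g_j'\|\le L\|x-x'\|+e_j$ at the query points. At time $\tau>0$ put
$$\Delta=\max\Big\{\|x-x'\|,\ \frac2{\gamma\tau}\|z-z'\|\Big\}.$$
Since $1-u^{2/\gamma}\le\frac2\gamma(1-u)$ on $[0,1]$, mixing over a time interval of length $s$ multiplies $\Delta$ by at most $1+s\le e^s$. Gradient step $j$ replaces $\Delta$ by at most $2\Delta+e_j/L$. Hence, throughout the runs,
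$$\Delta\le e^{\bar\tau}\sum_{j=1}^K2^{K-j}e_j/L.\tag{10}$$

First compare the population run with the run $g_j'=0$, taking $e_j=LR$. By (10), every population query point is within $e^{\bar\tau}2^KR$ of $x^*$.

Next compare the population and empirical runs. Take $e_j=\|\nabla F_n-\nabla F\|$, evaluated at the $j$-th population query point. That point is independent of the sample. Conditioning on the arrival times and using (8), (10) and Minkowski's inequality gives
$$\mathbb E\|\hat x-\bar x\|^2\le e^{4\bar\tau}\,\mathbb E[16^K]\,\frac{(\sigma+LR)^2}{L^2n}=\frac{(\sigma+LR)^2}{L^2\sqrt n},$$
because $\mathbb E[16^K]=e^{15\bar\tau}$ and $e^{19\bar\tau}=\sqrt n$.

The early return has probability at most $\mathbb E[2^K]/n\le n^{-1/2}$ and has excess risk at most $LR^2/2$. Combining these estimates with (8), (9) and $n^{-1/2}\le C/\log^2n$ proves the theorem. ∎

### C.2 Proof of Theorem 3.5(i)

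Let $\bar x_j$ be the population iterates and $\mathcal E_j=\mathcal E(\bar x_j)$. This sequence is nonincreasing, and
$$\|\bar x_{j+1}-x^*\|^2\le\|\bar x_j-x^*\|^2-\tfrac{2\gamma}L\mathcal E_j+\tfrac2L(\mathcal E_j-\mathcal E_{j+1}).$$
Summing gives $\|\bar x_j-x^*\|^2\le2R^2$ and $\mathcal E_K\le LR^2/(\gamma(K+1))$. Also,
$$\|x_{j+1}-\bar x_{j+1}\|\le2\|x_j-\bar x_j\|+\|\nabla F_n(\bar x_j)-\nabla F(\bar x_j)\|/L.$$
So $\mathbb E\|x_K-\bar x_K\|^2\le4^K(\sigma+2LR)^2/(L^2n)$. Since $4^K\le\sqrt n$, the claim follows from (8). ∎

## D Proofs of Lower Bounds

Suppose losses $f_v$ satisfy Assumption 2.3 with smoothness $L_0$ and radius $\rho$. Then the losses
$$x\mapsto\frac{LR^2}{L_0\rho^2}f_v(\rho x/R)\tag{11}$$
satisfy it with $L$ and $R$. This rescaling preserves our classes of methods and turns the stepsize bound $1/L$ into $1/L_0$. For an absolute constant $L_0$, a risk of $cT$ becomes a risk of $cLR^2T/\rho^2$. By (3), Theorems 3.2 and 3.4 therefore reduce to proving an unscaled risk of at least $cT$.

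### D.1 Proof of Theorem 3.2

Take $J=0$. For $U\in\mathbb R^{d\times d_0}$ with orthonormal columns, define
$$f_v(x)=\big[1-s_{2,3}(\|x\|/\rho)\big]\varphi_v(U^\top x)+C_2(\|x\|-\rho)_+^2.$$
These losses are nonnegative and vanish at $Ux^*$. On the ball $\|x\|\le3\rho$, Proposition B.2 gives $\varphi_v(U^\top x)\le C\rho^2$ and $\|\nabla\varphi_v(U^\top x)\|\le C\rho$. So $f_v$ has an absolute smoothness constant.

To check quasar-convexity, differentiate along $x-Ux^*$. The derivative of the last term is at least twice that term. The derivative of the cutoff contributes only when $2\rho\le\|x\|\le3\rho$. Its contribution there is at least $-C\rho^2$, while the last term is at least $C_2\rho^2$. Thus Assumption 2.3 holds for a large absolute constant $C_2\ge1$.

Draw $U$ uniformly at random, and condition on a sample of distinct elements forming a set $S$. Define
$$\widehat F(x)=\big[1-s_{2,3}(\|x\|/\rho)\big]\bar\Psi(U^\top x)+C_2(\|x\|-\rho)_+^2.$$
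This function depends on $U$ only through $U|_{W_S}$. Condition on that restriction and on the method's random seed, and run the method on $\widehat F$. Its queries and output are now at most $Q+1$ fixed points.

Let $\Pi$ be the orthogonal projection onto $W_S^\perp\subset\mathbb R^{d_0}$. Each column of $U\Pi$ is conditionally uniform on a sphere of radius at most one in a space of dimension $d'=d-T-2$. The standard spherical cap bound gives, for any fixed $x$ with $\|x\|\le3\rho$,
$$\Pr\big(\|\Pi U^\top x\|_\infty\ge\alpha\big)\le2d_0\exp\Big(-\frac{d'\alpha^2}{18\rho^2}\Big).$$
Choose
$$d=d_0+\big\lceil18\rho^2\alpha^{-2}\log(4d_0(Q+1))\big\rceil=O(n^3\log^4n\,\log(nQ)).$$
With probability at least $1/2$, each of the $Q+1$ points either has norm above $3\rho$ or satisfies $U^\top x\in\mathcal T_S$.

By Proposition B.3(a), $F_n=\widehat F$ in a neighborhood of each such point. Induction on the queries shows that the actual run coincides with the run on $\widehat F$. If the output has norm at most $2\rho$, its risk is at least $T/4000$ by Proposition B.3(c). Otherwise its risk is at least $C_2\rho^2\ge T$.

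The sample has distinct elements with probability at least $1/2$, so this outcome has overall probability at least $1/4$. Averaging over $U$ gives a fixed $U$ with the same bound. ∎

### D.2 Proof of Theorem 3.4

Use the losses $\varphi_v$ with the given $J$, and suppose the sample forms a set $S$. We claim that, for $j\le J$,
$$V_j\subseteq\{x\in W_S:\ z_j=\dots=z_J=0\}.$$
This is clear for $j=0$. Suppose it holds for some $j<J$. For $x,x'\in V_j$ and $v\in S$, Proposition B.3(a) and (b) give
$$\nabla F_n(x)=\nabla\bar\Psi(x),\qquad\nabla\varphi_v(x)-\nabla\varphi_v(x')=\nabla\bar\Psi(x)-\nabla\bar\Psi(x').$$
These vectors lie in $W_S$. By (2), their coordinates $z_{j+1},\dots,z_J$ vanish. This proves the claim. Hence $V_J\subseteq W_S$, where the risk is at least $T/4000$. ∎

### D.3 Proof of Theorem 3.5(ii)

Take the construction of Appendix B with $J=0$ and quasar-convexity parameter $1/(T+1)$. This is legitimate because $T$ does not depend on that parameter, and it gives $\|x^*\|^2\le CT$. We restore $\gamma$-quasar-convexity with one additional coordinate $x'$, along which GD moves slowly.

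Fix a nondecreasing $C^\infty$ function $\phi$ equal to the identity on $[0,2]$ and constant on $[3,\infty)$. For a large absolute constant $C_3\ge400$, put
$$B=T+2,\qquad\varrho^2=C_3B\max\{1,\gamma B\},\qquad r=1-x'/\varrho,\qquad\vartheta(r)=s_{1/4,1/2}(|r|)\,\phi(|r|)^\gamma.$$
Define
$$f_v(x,x')=\vartheta(r)\,B\phi(\Psi_v/B)+P_v+\varrho^2(|r|-1)_+^2.$$

*Regularity.* These losses are nonnegative and vanish at $(x^*,\varrho)$. Since $\|\nabla\Psi_v\|^2\le C\Psi_v$, the function $B\phi(\Psi_v/B)$ is $C$-smooth, is bounded by $CB$, and has gradient bounded by $C\sqrt B$. The function $\vartheta$ and its first two derivatives are bounded by $C$. As $\varrho^2\ge B$, each $f_v$ is $C$-smooth.

Now differentiate along $(x-x^*,x'-\varrho)$, so that $\partial r=r$ and $\partial\Psi_v\ge0$. For $|r|\le2$, the inequality $r\vartheta'\ge\gamma\vartheta$ gives $\gamma$-quasar-convexity term by term. For $|r|>2$, the first term has nonnegative derivative and value at most $CB\le\varrho^2$. The last term has value at least $\varrho^2$ and derivative at least twice its value, so it compensates. Thus Assumption 2.3 holds.

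*The trajectory.* Suppose the sample forms a set $S$. For $x\in W_S$, (7) shows that the values $\Psi_v(x)$, $v\in S$, coincide, so they equal $\bar\Psi(x)$. If also $\bar\Psi(x)\le B$, the empirical risk near $(x,x')$ equals
$$\vartheta(r)\bar\Psi+\varrho^2(|r|-1)_+^2.$$
The update of $x$ is then $x^+=x-\eta\vartheta(r)\nabla\bar\Psi(x)\in W_S$. Choose the absolute constant $L_0$ in (11) large enough that $\eta\le1/L_0$ implies
$$\bar\Psi(x^+)\le\bar\Psi(x)-\tfrac12\eta\vartheta(r)\|\nabla\bar\Psi(x)\|^2.$$
Since $\bar\Psi(0)\le B$, induction shows that $x\in W_S$ and $\bar\Psi(x)\le B$ at every iteration. By Lemma A.1(i), each $\ell_t$ is nondecreasing along the run.

Initially $r=1$. While $\iota(\ell)=1$ and $r\in[1/2,1]$, we have $\|\nabla\bar\Psi\|\ge1/5$, $\vartheta\ge1/2$ and $0\le\vartheta'\le2\gamma$. Each such step decreases $\bar\Psi$ by at least $\eta/100$, and
$$0\le r-r^+\le\frac{2\gamma B\eta}{\varrho^2}\le\frac{200\gamma B}{\varrho^2}\big(\bar\Psi(x)-\bar\Psi(x^+)\big).$$
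The total decrease of $r$ over these steps is at most $200\gamma B^2/\varrho^2\le1/2$. By induction, $r\in[1/2,1]$ for as long as $\iota(\ell)=1$. During that period $\vartheta\ge1/2$, so Proposition B.3(c) gives risk at least $cT$.

Once $\iota(\ell)=0$, all $\ell_t$ remain above $2$. The terms $P_v$ alone then give risk at least $cT$.

Finally, the squared radius is $\|x^*\|^2+\varrho^2\le CT\max\{1,\gamma T\}$, and $T\le C\log n$. The rescaling (11) completes the proof. ∎
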